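\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HH}{\mathcal H}

\begin{document}

\title{The Range of the SIA Index of Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SIA index of Xia, Liu, Cao, Johansson and Ba\c{s}ar arranges the $n\times n$ stochastic, indecomposable, aperiodic (SIA) matrices in a hierarchy whose first level is the Sarymsakov class. These authors showed that the largest index lies between $n-1$ and $n(n-1)/2$. In this paper, we determine it for every $n\geq2$: it equals $\lfloor n^2/8\rfloor+1$, except that it equals $6$ when $n=6$. Every smaller positive integer also occurs as an index, so no level of the hierarchy is empty. Moreover, every power of an SIA matrix whose exponent is at least this largest index is a Sarymsakov matrix. Quadratic growth requires reducibility: among irreducible SIA matrices, the largest index is of order $n\log n$.
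\end{abstract}

\section{Introduction}

In a consensus process, agents repeatedly replace their values by weighted averages of the values they observe. The process is described by
\begin{equation}\label{eq:system}
x(k+1)=P(k)x(k),\quad k\geq1,
\end{equation}
with $n\times n$ stochastic matrices $P(k)$. If $P(k)=P$ is constant, the agents reach agreement from every initial state exactly when $P$ is stochastic, indecomposable and aperiodic (SIA) \cite{Wo63}. This is not enough under switching, because a product of SIA matrices need not be SIA. The Sarymsakov matrices \cite{Sa61,Se79} form a smaller class that is closed under multiplication, and (\ref{eq:system}) reaches agreement whenever the $P(k)$ are drawn from a compact subset of this class.

To measure the distance between the two classes, Xia, Liu, Cao, Johansson and Ba\c{s}ar \cite{XLCJB15} introduced the SIA index. The Sarymsakov condition asks that any two disjoint sets of agents either meet or grow in total size after one step, and the index is the number of steps one may have to wait for this to happen. Writing $\mathcal S_k$ for the set of matrices of index at most $k$, one obtains a chain
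$$\mathcal S_1\subseteq\mathcal S_2\subseteq\cdots\subseteq\mathcal S_{l(n)}$$
from the Sarymsakov class to the class of all SIA matrices, where $l(n)$ is the largest index. It is proved in \cite{XLCJB15} that only the first member of the chain is closed under multiplication, and that
\begin{equation}\label{eq:old}
n-1\leq l(n)\leq n(n-1)/2 .
\end{equation}
Enlargements of the Sarymsakov class have since been developed in \cite{XLCJB19,Hs26}, but we know of no published improvement of (\ref{eq:old}). How long is the chain, and are all its inclusions strict?

In the literature, the closest results concern primitive matrices, which in the stochastic case are the irreducible SIA matrices. Akelbek and Kirkland \cite{AkKi09} showed that a primitive matrix has a scrambling power with exponent at most $\lceil((n-1)^2+1)/2\rceil$. Following Brualdi and Liu \cite{BrLi91}, Shen, Gregory and Neufeld \cite{ShGrNe99} showed that all its powers from the exponent $\lfloor n^2/4\rfloor+1$ on are fully indecomposable, which means that they enlarge every nonempty proper set of indices. Both results bound the SIA index of a primitive matrix from above. (In \cite{ChGuHeJu17}, the name ``SIA-index'' denotes a different quantity, the length of a shortest SIA product from a set of matrices.)

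In this paper, we answer both questions. We show that $l(n)=\lfloor n^2/8\rfloor+1$ for all $n\geq2$ other than $6$, that $l(6)=6$, and that all the inclusions are strict. The examples are obtained by attaching transient vertices to the digraph of Wielandt \cite{Wi50}. The upper bound starts from the device of Dulmage and Mendelsohn \cite{DuMe64} of observing a digraph at multiples of the length of a cycle, and can be viewed as a two-set counterpart of the bound in \cite{ShGrNe99} that also covers reducible matrices. We then show that the transient vertices are needed: for irreducible SIA matrices the largest index is of order $n\log n$. In particular, it is not linear even in that case.

Section \ref{se:pre} collects the definitions. Section \ref{se:range} determines the range of the SIA index, and Section \ref{se:irr} treats irreducible matrices. Concluding remarks are in Section \ref{se:conclusion}.

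\section{Preliminaries}\label{se:pre}

Throughout, $n\geq2$ and $\N=\{1,\ldots,n\}$. The digraph of a stochastic matrix $P=(p_{ij})$ has vertex set $\N$ and an arc $i\to j$ whenever $p_{ij}>0$. Walks, paths, cycles and distances are directed, and cycles are simple. For $\A\subseteq\N$ and $t\geq0$, the set of \emph{$t$-stage consequent indices} $F^t(\A)$ consists of the ends of the walks of length $t$ that start in $\A$. We abbreviate $F^t(\A)$ and $F^t(\B)$ to $\A_t$ and $\B_t$. Every vertex has an outgoing arc, so if $\A_t$ and $\B_t$ intersect, they also intersect at all later times.

The matrix $P$ is \emph{SIA} if $P^t$ converges to $\bm1c^T$ for some probability vector $c$. In that case, put $\K=\{i:c_i>0\}$. No arc leaves $\K$, since $c^TP=c^T$, and
\begin{equation}\label{eq:K}
F^t(\Y)\supseteq\K\quad\text{for every nonempty }\Y\text{ and all sufficiently large }t .
\end{equation}
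Thus $\K$ is strongly connected, it can be reached from every vertex, and the lengths of its cycles have greatest common divisor one. Conversely, it is standard that $P$ is SIA if some set of vertices that no arc leaves has these three properties. Everything below depends only on the digraph, so we specify examples by their digraphs.

A \emph{pair} means two disjoint nonempty sets $\A,\B\subseteq\N$. We say that the pair is \emph{stalled at time $t$} if
\begin{equation}\label{eq:stalled}
\A_t\cap\B_t=\emptyset\quad\text{and}\quad|\A_t|+|\B_t|\leq|\A|+|\B| .
\end{equation}
The matrix $P$ is a \emph{Sarymsakov matrix} if no pair is stalled at time $1$. Hence $P^t$ is a Sarymsakov matrix exactly when no pair is stalled at time $t$.

\begin{definition}\cite{XLCJB15}
The \emph{SIA index} of an SIA matrix is the maximum, over all pairs, of the first time $t\geq1$ at which the pair is not stalled.
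\end{definition}

In particular, if $P^t$ is a Sarymsakov matrix, then the index of $P$ is at most $t$. The following lemma is a form of the argument of \cite{DuMe64}.

\begin{lemma}\label{lm:chain}
Let $P$ be SIA, let $g\geq1$ and $k\geq0$, and let $\Z$ be a nonempty set with $\Z\subseteq F^g(\Z)$. If $\K\not\subseteq F^{kg}(\Z)$, then $|F^{kg}(\Z)|\geq|\Z|+k$.
\end{lemma}

{\it Proof:} The sets $\Z,F^g(\Z),F^{2g}(\Z),\ldots$ form an increasing chain. Once two consecutive sets coincide, the chain is constant, and its value contains $\K$ by (\ref{eq:K}). So the first $k$ inclusions are strict. \hfill$\Box$

\section{Range of the SIA index}\label{se:range}

Define
$$\lambda(n)=\begin{cases}\lfloor n^2/8\rfloor+1,&n\neq6,\\ 6,&n=6.\end{cases}$$
For $n=2,\ldots,10$, its values are $1,2,3,4,6,7,9,11,13$.

\begin{theorem}\label{thm:range}
For every $n\geq2$, the SIA indices of the $n\times n$ SIA matrices are exactly the integers $1,2,\ldots,\lambda(n)$.
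\end{theorem}

The upper bound holds in the following stronger form.

\begin{theorem}\label{thm:power}
Let $n\geq2$ and let $P$ be an $n\times n$ SIA matrix. Then $P^T$ is a Sarymsakov matrix for every $T\geq\lambda(n)$.
\end{theorem}

Theorem \ref{thm:power} is sharp, since a matrix of index $\lambda(n)$ has no Sarymsakov power with a smaller exponent. The quantity $n^2/8$ enters both proofs through the identity
\begin{equation}\label{eq:max}
\lfloor n^2/8\rfloor=\max_{j\in\mathbb Z}\,j(n-2j),
\end{equation}
which follows from $j(n-2j)=(n^2-(n-4j)^2)/8$ on choosing $j$ with $|n-4j|\leq2$.

The next three subsections give the examples, an estimate for the growth of a single set, and the proofs of the two theorems.

\subsection{Matrices with a prescribed index}

\begin{proposition}\label{pro:construction}
Let $j\geq2$, $g$ and $\tau$ be integers such that
\begin{equation}\label{eq:param}
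j\leq\tau\leq g-j\quad\text{and}\quad g-\tau\leq2j-1 .
\end{equation}
Then there is an SIA matrix of order $g+2j-1$ whose SIA index is $T=\tau+1+(j-1)g$.
\end{proposition}

{\it Proof:} Take vertices $v_0,\ldots,v_g$, with subscripts read modulo $g+1$, all the arcs $v_i\to v_{i-1}$, and the additional arc $v_0\to v_{g-1}$. This is Wielandt's digraph, and its cycles have lengths $g$ and $g+1$. A \emph{copy} of $v_i$, $i\neq0$, is a new vertex with no incoming arc and a single outgoing arc, to $v_{i-1}$. Add $2j-3$ copies of $v_g$ and one copy of $v_\tau$. The result is the digraph of an SIA matrix of order $g+2j-1$.

The additional arc lowers the subscript by two. A walk from $v_i$, $0\leq i\leq g$, can use it for the $r$th time at step $i+1+(r-1)g$ and no earlier, and is never forced to use it. Therefore
\begin{equation}\label{eq:orbit}
F^t(v_i)=\{v_{i-t-r}:\ 0\leq r\leq\lceil(t-i)/g\rceil\},\quad t\geq1 .
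\end{equation}

Let $\A$ consist of $v_g$ and its copies, and let $\B$ consist of $v_\tau$ and its copy, so that $|\A|+|\B|=2j$. For $1\leq t<T$, (\ref{eq:orbit}) gives
$$\A_t\subseteq\{v_{i-t}:g-j<i\leq g\},\qquad\B_t\subseteq\{v_{i-t}:\tau-j<i\leq\tau\}.$$
By (\ref{eq:param}), the two sets on the right are disjoint, and each has $j$ elements. The pair is stalled at all these times, so the index is at least $T$.

It remains to show that no pair is stalled at time $T$. Suppose that some pair $\A,\B$ is. Let $X_\A\subseteq\{0,\ldots,g\}$ be the set of $i$ such that $\A$ contains $v_i$ or a copy of it. Define $X_\B$ likewise, and put $X=X_\A\cup X_\B$. By (\ref{eq:orbit}), after all subscripts are shifted by $T$, the set $F^T(v_i)$ becomes the cyclic interval
$$I_i=\{i,i-1,\ldots,i-k_i\},\qquad k_i=\begin{cases}j,&i\leq\tau,\\ j-1,&i>\tau.\end{cases}$$
The intervals with $i\in X_\A$ are disjoint from those with $i\in X_\B$. In particular, $X_\A\cap X_\B=\emptyset$.

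Run through $X$ in decreasing cyclic order. Some element of $X_\A$ is followed by one of $X_\B$, and some element of $X_\B$ is followed by one of $X_\A$. Call these two elements $a$ and $b$, with $a>b$. Neither $I_a$ nor $I_b$ can reach the next element of $X$. Hence $I_a\setminus\{a\}$, $I_b\setminus\{b\}$ and $X$ are pairwise disjoint, and
$$|\A_T|+|\B_T|\geq|X|+k_a+k_b\geq|X|+2j-2\geq|\A|+|\B| .$$
As the pair is stalled, equality holds throughout. Equality in the second place gives $a>b>\tau$. Equality in the third place requires all $2j-2$ copies to lie in $\A\cup\B$, so $\tau\in X$. Since $I_a\setminus\{a\}$ and $I_b\setminus\{b\}$ avoid $X$, it follows that $a-b\geq j$ and $b-\tau\geq j$. Thus $g-\tau\geq2j$, contrary to (\ref{eq:param}). \hfill$\Box$

The exceptional value at $n=6$ comes from the following matrix.

\begin{example}\label{ex:six}
Let
$$P=\begin{bmatrix}
0&0&\frac12&\frac12&0&0\\
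1&0&0&0&0&0\\
0&1&0&0&0&0\\
0&0&1&0&0&0\\
0&0&0&1&0&0\\
0&0&0&0&1&0
\end{bmatrix}.$$
It is SIA, with $\K=\{1,2,3,4\}$ and cycles of lengths $3$ and $4$. The pair $\A=\{6\}$, $\B=\{1,4,5\}$ evolves as follows:
$$\begin{array}{c|ccccc}
t&1&2&3&4&5\\ \hline
\A_t&\{5\}&\{4\}&\{3\}&\{2\}&\{1\}\\
\B_t&\{3,4\}&\{2,3\}&\{1,2\}&\{1,3,4\}&\{2,3,4\}
\end{array}$$
The pair is stalled at times $1,\ldots,5$, so the index of $P$ is at least $6$. \hfill$\Box$
\end{example}

\subsection{Growth along two cycles}

We first find a subgraph of $\K$ that resembles Wielandt's digraph.

\begin{lemma}\label{lm:theta}
Suppose that $P$ is SIA and that $\K$ contains no loop. Then $\K$ contains two cycles of different lengths whose intersection is a path, possibly a single vertex.
\end{lemma}

{\it Proof:} An \emph{ear} of a cycle $C$ is a path of positive length, possibly closed, whose ends lie on $C$ and which has no other vertex and no arc on $C$. An ear from $z$ to $w$, followed by the path of $C$ from $w$ to $z$, is a cycle that meets $C$ exactly in that path. Suppose the lemma is false. Then for every cycle $C$ in $\K$, all cycles formed in this way have length $|C|$. So the length of an ear from $z$ to $w$ is congruent modulo $|C|$ to the length of the path of $C$ from $z$ to $w$.

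Any cycle $C'$ that meets $C$ splits into arcs of $C$ and ears of $C$. Hence $|C|$ divides $|C'|$, and by symmetry $|C|=|C'|$. Since $\K$ is strongly connected, any two of its cycles are joined by a sequence of cycles in which consecutive members meet. All cycles in $\K$ therefore have the same length. This length is at least two, which contradicts aperiodicity. \hfill$\Box$

For such a matrix, fix two cycles as in Lemma \ref{lm:theta}. Call them $C$ and $D$, with lengths $g$ and $L$, where $2\leq g<L$. Let their common path run from $w$ to $z$. The rest of $C$ is a route from $z$ to $w$, which we call the \emph{shortcut}. Let $p\geq0$ be the number of its interior vertices; none of them lies on $D$. Label the vertices of $D$ as $v_0,\ldots,v_{L-1}$, with subscripts modulo $L$, so that $v_0=z$ and the arcs of $D$ are $v_i\to v_{i-1}$. Then $w=v_{g-p-1}$.

\begin{lemma}\label{lm:growth}
In this setting, let $X$ be a nonempty subset of $\{0,\ldots,L-1\}$, let $\tau=\max X$, and let $\Y=\{v_i:i\in X\}$. If $t\geq0$ and $\K\not\subseteq F^t(\Y)$, then
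$$|F^t(\Y)|\geq|\Y|+\lceil(t-\tau)/g\rceil .$$
\end{lemma}

{\it Proof:} For $u\geq0$, the set $\Y^{(u)}=\{v_{i-u}:i\in X\}$ is contained in $F^u(\Y)$ and has $|\Y|$ elements. This proves the claim for $t\leq\tau$. Let $t>\tau$ and put $k=\lceil(t-\tau)/g\rceil\geq1$.

{\it Case (a): $X$ is invariant under adding $g$ modulo $L$.} Then $X$ is also invariant under subtracting $g$. Hence $\tau\geq g$, for otherwise $\tau-g+L$ would be an element of $X$ larger than $\tau$. Invariance also gives $\Y^{(u)}\subseteq F^g(\Y^{(u)})$ for every $u$. Applying Lemma \ref{lm:chain} to $\Y^{(u)}$ with $u=t-g\lfloor t/g\rfloor$, we get $|F^t(\Y)|\geq|\Y|+\lfloor t/g\rfloor\geq|\Y|+k$.

{\it Case (b): there is $a\in X$ with $a+g\notin X$ modulo $L$.} Put $u=t-(k-1)g$, so that $u>\tau$, and let
$$\Z=\bigcup_{i\in X}F^{u-i}(z).$$
Then $\Y^{(u)}\subseteq\Z\subseteq F^u(\Y)$, and $\Z\subseteq F^g(\Z)$ because $z\in F^g(z)$. Consider the walk of length $u-a\geq1$ that starts at $z$, follows the shortcut, and afterwards stays on $D$. It ends either at an interior vertex of the shortcut or at $v_{a+g-u}$. In both cases its end lies in $\Z\setminus\Y^{(u)}$. So $|\Z|\geq|\Y|+1$, and Lemma \ref{lm:chain} gives $|F^t(\Y)|\geq|F^{(k-1)g}(\Z)|\geq|\Y|+k$. \hfill$\Box$

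\subsection{Proofs of the theorems}

{\it Proof of Theorem \ref{thm:power}:} By (\ref{eq:max}),
\begin{equation}\label{eq:T}
T\geq1+j(n-2j)\quad\text{for every integer }j,
\end{equation}
and in particular $T\geq n-1$. Suppose that a pair $\A,\B$ is stalled at time $T$. Then
\begin{equation}\label{eq:disjoint}
\A_t\cap\B_t=\emptyset\quad\text{for }0\leq t\leq T .
\end{equation}
Each vertex of $\K$ can be reached from every vertex in at most $n-1$ steps. So $\K$ has no loop, since a vertex with a loop would lie in $\A_T\cap\B_T$. Moreover, both $\A_T$ and $\B_T$ meet $\K$, so neither contains $\K$. We may therefore use the notation of the previous subsection and Lemma \ref{lm:growth}.

We attach to $\A$ two integers $\alpha,\tau_\A$ and a set $\HH_\A$ of vertices.
\begin{itemize}
\item If $\A$ meets $D$, let $\alpha=\tau_\A$ be the largest $i\in\{0,\ldots,L-1\}$ with $v_i\in\A$, and let $\HH_\A=\emptyset$.
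\item If $\A$ misses $D$, take a shortest path $u_\alpha\to\cdots\to u_0=z$ from $\A$ to $z$, so that the distance from $u_i$ to $z$ is $i$. Let $k$ be the least positive integer with $\alpha-kg\leq L-1$. Put $\tau_\A=\alpha-kg$ and $\HH_\A=\{u_{\alpha-ig}:1\leq i<k\}$.
\end{itemize}
In both cases,
$$z\in\A_\alpha,\qquad\alpha\leq n-1,\qquad\tau_\A\leq L-1,\qquad\tau_\A\equiv\alpha\pmod g,$$
and
\begin{equation}\label{eq:one}
|\A_T|\geq|\A\cap D|-|\HH_\A|+\lceil(T-\tau_\A)/g\rceil .
\end{equation}
In the first case, (\ref{eq:one}) is Lemma \ref{lm:growth} for $\Y=\A\cap D$. In the second, its right side equals $1+\lceil(T-\alpha)/g\rceil$, and it follows from Lemma \ref{lm:growth} for $\Y=\{z\}$ and $t=T-\alpha$. Define $\beta,\tau_\B,\HH_\B$ from $\B$ in the same way.

If $\alpha\equiv\beta\pmod g$, then going around $C$ puts $z$ in $\A_t\cap\B_t$ for $t=\max\{\alpha,\beta\}$, contrary to (\ref{eq:disjoint}). Hence $\tau_\A\neq\tau_\B$, and comparing distances to $z$ shows that $\HH_\A\cap\HH_\B=\emptyset$. A vertex $u_{\alpha-ig}$ of $\HH_\A$ is not on $D$, because its distance to $z$ is at least $L$. It is not in $\A$, by the minimality of $\alpha$. It is not in $\B$ either, since otherwise $z\in\B_{\alpha-ig}$ and hence $z\in\B_\alpha$. The same holds for $\HH_\B$. Let $h$ be the number of vertices outside $D\cup\A\cup\B\cup\HH_\A\cup\HH_\B$. Then
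$$|\A|+|\B|=|\A\cap D|+|\B\cap D|+n-L-|\HH_\A|-|\HH_\B|-h .$$
Combining this with (\ref{eq:stalled}), (\ref{eq:one}) and the counterpart of (\ref{eq:one}) for $\B$, we obtain the key inequality
\begin{equation}\label{eq:key}
h+\left\lceil\frac{T-\tau_\A}{g}\right\rceil+\left\lceil\frac{T-\tau_\B}{g}\right\rceil\leq n-L .
\end{equation}
Write $n-L$ as $2j-1$ or $2j-2$, with $j\geq1$. There are three cases.

{\it Case (a): $n-L=2j-1$.} By (\ref{eq:T}), $T\geq1+j(L-1)\geq L+(j-1)g$. Each ceiling in (\ref{eq:key}) is then at least $j$, a contradiction.

{\it Case (b): $n-L=2j-2$ and $g\leq L-2$.} By (\ref{eq:T}), $T\geq1+j(L-2)\geq L-1+(j-1)g$, so each ceiling is at least $j-1$. One of the distinct integers $\tau_\A,\tau_\B$ is at most $L-2$, and its ceiling is at least $j$. This again contradicts (\ref{eq:key}).

{\it Case (c): $n-L=2j-2$ and $L=g+1$.} Now $n=g+2j-1$. Put $\rho=T-(j-1)g$. Using (\ref{eq:T}) for $j$ and for $j-1$, we find
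\begin{equation}\label{eq:rho}
\rho\geq g-j+1\quad\text{and}\quad\rho\geq j .
\end{equation}
Since $\tau_\A,\tau_\B\leq g$ and $\rho\geq1$, each ceiling in (\ref{eq:key}) is at least $j-1$. So both equal $j-1$, and
\begin{equation}\label{eq:tight}
h=0,\qquad\rho\leq\tau_\A\leq g,\qquad\rho\leq\tau_\B\leq g .
\end{equation}
As $\tau_\A\neq\tau_\B$, we have $\rho\leq g-1$, and (\ref{eq:rho}) gives $j\geq2$ and $g\geq j+1$. Thus $n\geq6$, and so
$$T\geq\lambda(n)\geq n .$$
This is the only place where the exceptional value $\lambda(6)=6$ is used.

We need two ways of producing an intersection. Suppose that $z\in\A_t$ and $z\in\B_{t-\delta}$, where $\delta\geq0$. Continue the first walk along $C$ and the second along $D$. Since $D$ is longer than $C$ by one, the walks meet at $z$ after $\delta$ turns. If $\delta\geq1$, they already meet at $w$ during the last turn. That is,
\begin{align}
z&\in\A_{t'}\cap\B_{t'}\quad\text{for }t'=t+\delta g,\label{eq:meetz}\\
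w&\in\A_{t'}\cap\B_{t'}\quad\text{for }t'=t+(\delta-1)g+p+1,\ \text{if }\delta\geq1.\label{eq:meetw}
\end{align}

{\it Case (c1): one of the two sets, say $\A$, misses $D$.} We have $\alpha\leq n-1=g+2j-2<2g+j\leq2g+\tau_\A$. Hence $k=1$ in the definition of $\tau_\A$, so $\HH_\A=\emptyset$ and $\alpha=\tau_\A+g\geq L+1$. Likewise $\HH_\B=\emptyset$, whether or not $\B$ meets $D$. Since $h=0$, every vertex off $D$ lies in $\A\cup\B$. The vertex $u_{\alpha-1}$ is off $D$ and is not in $\A$, so it is in $\B$, and $z\in\B_{\alpha-1}$. By (\ref{eq:meetw}) with $\delta=1$, the two sets intersect at time $\alpha+p+1$.

The vertices $u_L,\ldots,u_\alpha$ have distance at least $L$ to $z$, so they lie on neither cycle. Counting them together with $D$ and the interior of the shortcut gives $(\alpha-L+1)+L+p\leq n$. Thus $\alpha+p+1\leq n\leq T$, contrary to (\ref{eq:disjoint}).

{\it Case (c2): both sets meet $D$.} Then $z\in\A_{\tau_\A}$ and $z\in\B_{\tau_\B}$, and again every vertex off $D$ lies in $\A\cup\B$. By symmetry, assume that $\delta=\tau_\A-\tau_\B$ is positive. By (\ref{eq:rho}) and (\ref{eq:tight}), $\delta\leq j-1$. If $\delta\leq j-2$, then (\ref{eq:meetz}) gives an intersection at time $\tau_\A+\delta g\leq(j-1)g<T$. So $\delta=j-1$, which forces $\tau_\A=g$ and $\tau_\B=g-j+1$.

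If $p=0$, then (\ref{eq:meetw}) gives an intersection at time $(j-1)g+1\leq T$. If $p\geq1$, let $y$ be the first interior vertex of the shortcut. Then $y\in\A\cup\B$ and $z\in F^{g-1}(y)$. If $y\in\A$, then (\ref{eq:meetz}) with $t=g-1$ and $\delta=j-2$ gives an intersection at time $(j-1)g-1<T$. If $y\in\B$, then (\ref{eq:meetw}) with $t=g$ and $\delta=1$ gives one at time $g+p+1=L+p\leq n\leq T$. Each possibility contradicts (\ref{eq:disjoint}).

Therefore no pair is stalled at time $T$. \hfill$\Box$

{\it Proof of Theorem \ref{thm:range}:} By Theorem \ref{thm:power}, no index exceeds $\lambda(n)$. In particular, the matrix of Example \ref{ex:six} has index exactly $6$. It remains to show that $1,\ldots,\lfloor n^2/8\rfloor+1$ all occur. We use induction on $n$; for $n=2$, any positive stochastic matrix has index $1$.

Let $n\geq3$. To the digraph of an SIA matrix of order $n-1$, add a vertex with arcs to all vertices. The new matrix is SIA and has the same index: a pair that contains the new vertex intersects at time $1$, and the other pairs evolve as before. So it is enough to obtain the index $\nu+1$ when
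$$\lfloor(n-1)^2/8\rfloor<\nu\leq\lfloor n^2/8\rfloor .$$
By (\ref{eq:max}), there is a least positive integer $j$ with $j(n-2j)\geq\nu$. Put $r=j(n-2j)-\nu$. By (\ref{eq:max}) for $n-1$, we have $j(n-1-2j)<\nu$, so $0\leq r\leq j-1$.

If $j=1$, then $\nu+1=n-1$, and we use the example of \cite{XLCJB15}. It has the arcs $i\to i-1$ for $i\geq2$ and arcs from $1$ to all vertices. The pair $\{n\},\{n-1\}$ is stalled up to time $n-2$, and the first column of $P^{n-1}$ is positive, so the index is $n-1$.

If $j\geq2$, put $g=n-2j+1$ and $\tau=\nu-(j-1)g=g-j-r$. The minimality of $j$ gives $\nu>(j-1)(g+1)$, so $\tau\geq j$. Also $\tau\leq g-j$ and $g-\tau=j+r\leq2j-1$. Proposition \ref{pro:construction} now gives a matrix of order $n$ with index $\tau+1+(j-1)g=\nu+1$. \hfill$\Box$

\section{Irreducible matrices}\label{se:irr}

The matrices of Proposition \ref{pro:construction} are reducible. Their copies count toward $|\A|+|\B|$ but are never visited again, and the consequent sets need a long time to make up the loss. In a strongly connected digraph every vertex is revisited, and the order of magnitude changes.

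\begin{theorem}\label{thm:irr}
Let $l_{\rm irr}(n)$ be the largest SIA index of an irreducible $n\times n$ SIA matrix. As $n\to\infty$,
$$\left(\tfrac14-o(1)\right)n\log_2n\leq l_{\rm irr}(n)\leq(2+o(1))\,n\log_2n .$$
\end{theorem}

For the lower bound, we build several large groups of vertices which, for a long time, are not all revisited simultaneously. The return times are supplied by the usual greedy construction of integers with distinct sums.

\begin{lemma}\label{lm:sums}
For $k\geq2$, there are integers $a_1=0$, $a_2=1$, $a_3,\ldots,a_k$ in $[0,16^k]$ such that, for each $q\leq k-1$, the sum $a_{i_1}+\cdots+a_{i_q}$ determines the multiset $\{i_1,\ldots,i_q\}$.
\end{lemma}

{\it Proof:} The property holds for $a_1,a_2$. Suppose that it holds for $a_1,\ldots,a_r$, where $r<k$. If adding an integer $a$ destroys it, then
$$(|J|-|I|)\,a=\sum_{i\in J}a_i-\sum_{i\in I}a_i$$
for two multisets $I,J$ of indices from $\{1,\ldots,r\}$ with $|I|<|J|\leq k-1$. Each choice of $I,J$ excludes at most one value of $a$. There are at most $\binom{k-1+r}{r}^2\leq16^{k-1}$ choices, so an admissible value remains. \hfill$\Box$

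{\it Proof of Theorem \ref{thm:irr}:} We begin with the lower bound. Let $n$ be large, let $k$ be the largest integer with $k^316^k\leq n$, and put
$$E=k16^k,\qquad M=2E+2,\qquad N=n+1-kM .$$
Then $k=(\frac14-o(1))\log_2n$, $E=o(n)$ and $N=(1-o(1))n$. In particular, we may assume that $N>2E+1$. Put $\ell_i=N-a_i$, with $a_i$ as in Lemma \ref{lm:sums}.

Take a path $x_1\to\cdots\to x_{N-1}$ and disjoint sets $\U_1,\ldots,\U_k$ of $M$ further vertices each. For every $u\in\U_i$, add the arcs $x_{\ell_i-1}\to u$ and $u\to x_1$. This digraph has $n$ vertices and is strongly connected. Its cycle lengths are the $\ell_i$, which include $N$ and $N-1$. So it is the digraph of an irreducible SIA matrix.

Let $\Sigma$ be the set of integers less than $kN-E$ that are sums of the $\ell_i$, with repetitions and the empty sum allowed. A sum of $q\leq k$ terms lies in $[qN-E,qN]$, and a sum of $k$ or more terms is at least $kN-E$. Points in different intervals $[qN-E,qN]$ differ by at least $N-E>E+1$. Together with Lemma \ref{lm:sums}, this gives three properties:
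\begin{enumerate}
\item each element of $\Sigma$ is the sum of a unique multiset of the $\ell_i$, which has at most $k-1$ terms;
\item no two elements of $\Sigma$ differ by $E+1$;
\item any $N$ consecutive integers include at most $E+1$ elements of $\Sigma$.
\end{enumerate}

Let $\A=\U_1\cup\cdots\cup\U_k$. Every walk from $\A$ is at $x_1$ after one step. Hence, for $1\leq t<kN-E$, we have $x_r\in\A_t$ exactly when $t-r\in\Sigma$, and $\A_t$ meets $\U_i$ exactly when $t-\ell_i\in\Sigma$. In the latter case, $t\in\Sigma$ and $\ell_i$ occurs in the unique representation of $t$. By properties 1) and 3), $\A_t$ therefore meets at most $k-1$ of the sets $\U_i$ and contains at most $E+1$ vertices of the path.

Let $\B=\{x_{E+1}\}$, let $1\leq t<kN-2E-1$, and put $t'=t+E+1$. Since $\B\subseteq\A_{E+1}$, we have $\B_t\subseteq\A_{t'}$. By property 2), $\A_t$ and $\A_{t'}$ share no vertex of the path. Also, at most one of $t,t'$ lies in $\Sigma$, so at most one of $\A_t,\A_{t'}$ meets $\A$. Thus $\A_t\cap\B_t=\emptyset$ and
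$$|\A_t|+|\B_t|\leq(k-1)M+2(E+1)=kM=|\A| .$$
The pair is stalled at all these times. The index is therefore at least $kN-2E-1=(\frac14-o(1))n\log_2n$.

For the upper bound, let $P$ be any irreducible SIA matrix, and fix a vertex $z$. For each vertex $v$, choose a closed walk through $z$ and $v$ of positive length $\ell(v)\leq2n-2$. Among these lengths, choose a maximal set $\{b_1,\ldots,b_m\}$ whose $2^m$ subset sums are distinct, and put $t=b_1+\cdots+b_m$. Then $2^m\leq t+1\leq2nm$. Hence $m\leq(1+o(1))\log_2n$ and $t\leq(2+o(1))n\log_2n$.

By maximality, each $\ell(v)$ equals $\sum_i\varepsilon_ib_i$ for some $\varepsilon_i\in\{-1,0,1\}$. Therefore
$$t=\ell(v)+\sum_{i=1}^m(1-\varepsilon_i)b_i$$
is the length of a concatenation of closed walks at $z$, one of which passes through $v$. So $P^t$ has a positive diagonal. A pair stalled at time $t$ would then satisfy $\A_t=\A$ and $\B_t=\B$, and would stay disjoint at all multiples of $t$, contrary to (\ref{eq:K}). The index of $P$ is thus at most $t$. \hfill$\Box$

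\begin{remark}
The first power of an irreducible matrix with a positive diagonal has been studied in \cite{WaSh99,Zh00,Wa02}. As we recall, \cite{Wa02} already bounds its exponent by $O(n\log n)$. We claim no novelty for that step, which is a standard argument on distinct subset sums and is included for completeness. The new part of Theorem \ref{thm:irr} is the lower bound on the SIA index.
\end{remark}

\begin{remark}
In the construction above, $|\A_t|<|\A|$ for $1\leq t<kN-E$, so none of the corresponding powers is fully indecomposable. The same matrices therefore show that the fully indecomposable exponent of \cite{BrLi91}, the exponent of the first such power of a primitive matrix, has no upper bound linear in $n$.
\end{remark}

\section{Conclusion}\label{se:conclusion}

We have determined how many levels separate the Sarymsakov class from the class of all SIA matrices. For $n\geq2$, the hierarchy of \cite{XLCJB15} has exactly $\lfloor n^2/8\rfloor+1$ levels, with one more when $n=6$, and none is empty. The same number is the least exponent from which on the powers of every $n\times n$ SIA matrix are Sarymsakov matrices. For irreducible SIA matrices, the largest index is of order $n\log n$. The constant in that case is not determined here, and closing the gap between $\frac14$ and $2$ in Theorem \ref{thm:irr} remains open.

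\end{document}
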